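# A staircase law for the nonconvexity of optimized Bonferroni approximations with uncertain coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimized Bonferroni approximation of a joint chance constraint requires the worst-case violation probabilities of $I$ uncertain inequalities to sum to at most $\epsilon$. We study inequalities with uncertain coefficients and constant right-hand sides. Each coefficient vector has either a known mean and covariance (with $\epsilon<1$) or a known normal distribution (with $\epsilon<1/2$). Xie, Ahmed and Jiang proved convexity for small $\epsilon$, in terms of a bound $\eta$ on the standardized means. We give a closed-form number $\sigma=\sigma(\eta)$ such that all instances are convex if and only if $\epsilon\le2\sigma$. Up to this level, feasibility over a polytope can be decided within a risk tolerance $\alpha$ in time polynomial in the input size and $\log(1/\alpha)$. At each higher rational level the same problem is NP-hard with two uncertain inequalities. Every further multiple of $\sigma$ adds one dimension of nonconvexity: for fixed $\eta$, $\epsilon>2\sigma$ and $I>\nu:=\lceil\epsilon/\sigma\rceil-2$, the worst-case number of convex sets needed to approximate the feasible region within tolerance $\alpha$ is $\Theta(\alpha^{-\nu/2})$. We obtain corresponding bounds for integer variables and separation oracle calls.

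**Mathematics Subject Classification** 90C15 · 90C26 · 90C60

## 1 Introduction

### 1.1 Setting

Consider uncertain inequalities, or *rows*,
$$a_i(x)^\top\xi_i\le b^i,\qquad i\in[I]:=\{1,\dots,I\},$$
where $x\in\mathbb R^n$, each $a_i$ is affine, and each $b^i$ is a constant. The distribution of $\xi_i$ belongs to a family $\mathcal D_i$. We treat two models, each specified by vectors $\mu_i$ and matrices $\Sigma_i\succ0$.

**(M)** Each $\mathcal D_i$ consists of all distributions with mean $\mu_i$ and covariance $\Sigma_i$.

**(N)** Each $\mathcal D_i$ consists of the normal distribution $\mathcal N(\mu_i,\Sigma_i)$.

Fix a model and a number $\eta\ge0$. An *instance* is a system of rows with $\mu_i^\top\Sigma_i^{-1}\mu_i\le\eta$ for all $i$. Define
$$R_i(x):=\sup_{\mathbb P\in\mathcal D_i}\mathbb P\{a_i(x)^\top\xi_i>b^i\},\qquad R:=\sum_{i\in[I]}R_i.$$
The *optimized Bonferroni approximation* at risk level $\epsilon$ is
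$$Z_B(\epsilon):=\{x:R(x)\le\epsilon\}.$$
If the rows involve disjoint sets of random variables, with arbitrary dependence between rows, then $Z_B(\epsilon)$ equals the feasible region of the distributionally robust joint chance constraint [16, Theorem 3]. All our examples have this form, so our lower bounds also apply to that region.

Put $z_i:=\Sigma_i^{1/2}a_i(x)$ and $q_i:=\Sigma_i^{-1/2}\mu_i$. For $z_i\ne0$ it is standard (see [3] for (M)) that
$$R_i(x)=T\Big(\frac{b^i-q_i^\top z_i}{\|z_i\|}\Big),\qquad T(k):=\begin{cases}1/(1+[k]_+^2)&\text{in (M)},\\ 1-\Phi(k)&\text{in (N)}.\end{cases}\tag{1}$$
Here $\Phi$ is the standard normal distribution function, whose density we denote by $\varphi$. For $z_i=0$, the risk $R_i(x)$ is $0$ if $b^i\ge0$ and $1$ otherwise. Thus, for $0<s<T(0)$, the set
$$\{x:R_i(x)\le s\}=\{x:T^{-1}(s)\|z_i\|+q_i^\top z_i\le b^i\}\tag{2}$$
is convex. Throughout we assume $0<\epsilon<T(0)$, that is, $\epsilon<1$ in (M) and $\epsilon<1/2$ in (N).

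### 1.2 Related literature

Nemirovski and Shapiro [11] asked whether the risks in a Bonferroni approximation can be optimized efficiently. Xie, Ahmed and Jiang [16] proved NP-hardness in general. Their reductions use right-hand sides that depend on $x$ and an unbounded number of rows. In our setting they proved convexity and tractability [16, Theorems 5, 7, 9 and 11] for
$$\epsilon\le\frac1{1+(2\sqrt\eta+\sqrt{4\eta+3})^2}\ \text{ in (M)},\qquad \epsilon\le\tfrac12-\tfrac12\operatorname{erf}\big(\sqrt\eta+\sqrt{\eta+0.75}\big)\ \text{ in (N)}.\tag{3}$$

Sufficient conditions for convexity at small risk are also known for classical chance constraints [6, 7, 14]. Minoux and Zorgati [10] characterized the local concavity of the probability that one normal row holds, and Zhang and Lisser [17] studied the best thresholds obtainable from such single-row properties. We claim no novelty for the single-row level $\sigma$ in (N) below. As [17, Remark 2] observes, a feasible region can remain convex after the single-row argument fails. Our results concern that range and the range beyond it.

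We use several known ideas. Debreu and Koopmans [2] and Crouzeix and Lindberg [1] described when a separable sum with one nonconvex term is quasiconvex, and their theory underlies Lemma 3. Discretizing only the concave directions follows Vavasis [15]. Our lower bounds use the midpoint argument of Lubin, Vielma and Zadik [8] and a resisting oracle in the style of [12]. The polytope in our NP-hardness proof adapts those of Pardalos and Vavasis [13] and Matsui [9].

### 1.3 Contributions

Define
$$\sigma:=\begin{cases}\sin^2\big(\tfrac13\operatorname{arccot}\sqrt\eta\big)&\text{in (M)},\\[2pt] 1-\Phi\big(\tfrac12(\sqrt\eta+\sqrt{\eta+8})\big)&\text{in (N)},\end{cases}\qquad \nu:=\max\{0,\lceil\epsilon/\sigma\rceil-2\},\tag{4}$$
with $\operatorname{arccot}0=\pi/2$. If $\epsilon>2\sigma$, then $\nu\ge1$ and $(\nu+1)\sigma<\epsilon\le(\nu+2)\sigma$. An *$\alpha$-cover* is a family of convex sets $P_1,\dots,P_N$ with
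$$Z_B(\epsilon)\subseteq P_1\cup\dots\cup P_N\subseteq Z_B(\epsilon+\alpha).$$
In the setting of Section 1.1 we prove the following.

1. The set $Z_B(\epsilon)$ is convex for all instances exactly when $\epsilon\le2\sigma$ (Theorem 1). Table 1 compares this level with (3).
2. For fixed $\eta$ and $\epsilon>2\sigma$, every instance has an $\alpha$-cover of size $O(I^\nu\alpha^{-\nu/2})$. One instance with $\nu+1$ rows requires size $\Omega(\alpha^{-\nu/2})$ (Theorem 2). So the optimal exponent of $1/\alpha$ is a step function of $\epsilon$ and does not grow with the number of rows or variables.
3. The same instance requires $\frac\nu2\log_2(1/\alpha)-O(1)$ integer variables, and $\Omega(\alpha^{-\nu/2})$ calls to a separation oracle for the deterministic constraints. The first bound is tight up to an additive constant and the second up to a logarithmic factor (Corollary 1 and Theorem 3).
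4. For fixed rational $\epsilon$, feasibility over a polytope within tolerance $\alpha$, with $\alpha$ given in binary, is solvable in polynomial time if $\epsilon\le2\sigma$. Otherwise it is NP-hard for $I=2$ (Theorems 4 and 5).

**Table 1.** Convexity levels (rounded)

| $\eta$ | (M): bound (3) | (M): $2\sigma$ | (N): bound (3) | (N): $2\sigma$ |
|---|---|---|---|---|
| 0 | 0.250 | 0.500 | 0.110 | 0.157 |
| 1 | 0.044 | 0.134 | $5.1\cdot10^{-4}$ | 0.046 |
| 4 | 0.014 | 0.047 | $1.7\cdot10^{-9}$ | 0.0063 |

## 2 Reduction to one variable per row

This section writes each row risk as a fixed scalar function of a convex function. Let $Q:=\sqrt\eta$, $\tau:=T(Q)$, and
$$f(r):=T(Q+1/r)\quad(r>0),\qquad f(0):=0.$$
Then $f$ is a continuous increasing bijection from $[0,\infty)$ to $[0,\tau)$. On $(0,\infty)$ it is smooth and $f'>0$.

**Lemma 1.** *For each row there is a convex function $\rho_i:\mathbb R^n\to[0,\infty]$ such that $R_i=f(\rho_i)$ where $\rho_i$ is finite, and $R_i\ge\tau$ elsewhere.*

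*Proof.* Drop the index. Since $z$ is affine in $x$, we may work with $z$. Put
$$\zeta:=\|z\|,\qquad\chi:=q^\top z+Q\zeta,\qquad D:=b-\chi.$$
The function $\chi$ is convex, and it is nonnegative because $\|q\|\le Q$. Set $\rho:=\zeta/D$ if $D>0$, set $\rho:=0$ if $z=0$ and $b=0$, and set $\rho:=\infty$ otherwise. The argument of $T$ in (1) is $Q+D/\zeta$, which gives the stated relation between $R_i$ and $\rho_i$.

If $b\le0$, then $\rho$ is finite at most at $z=0$, so it is convex. Let $b>0$. Differentiate along a unit vector $e$ at a point $z\ne0$ of the convex set $\{D>0\}$. With $c:=\zeta'\in[-1,1]$ we have $\zeta''=(1-c^2)/\zeta$ and
$$\rho''=\frac{\zeta''}{D}+\frac{2\zeta'\chi'+\zeta\chi''}{D^2}+\frac{2\zeta(\chi')^2}{D^3}.$$
The first and last terms are nonnegative. So is the middle term, because
$$2\zeta'\chi'+\zeta\chi''=Q(1+c^2)+2c\,q^\top e\ge Q(1-|c|)^2.$$
Hence $\rho$ is convex on each line that avoids the origin. On a line through the origin it is convex on both half-lines, and continuous and minimal at the origin. It is therefore convex there too. □

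We express the curvature of $f$ in terms of the risk $s=f(r)\in(0,\tau)$. Define
$$w(s):=rf'(r),\qquad v(s):=\frac{rf''(r)}{f'(r)}.$$
With $k=T^{-1}(s)=Q+1/r$, the chain rule gives
$$w=-(k-Q)T'(k)>0,\qquad v=-(k-Q)\frac{T''(k)}{T'(k)}-2,\qquad \frac{dw}{ds}=1+v.\tag{5}$$

**Lemma 2.** *In both models:*

*(i) $v$ is convex on $(0,\tau)$, positive on $(0,\sigma)$, and negative on $(\sigma,\tau)$;*

*(ii) $sv(s)/w(s)$ is nonincreasing on $(0,\sigma)$;*

*(iii) $\tau>3\sigma$.*

*Proof.* First consider (M). With $t:=1/k=\sqrt{s/(1-s)}$, formula (5) gives
$$w=2s(1-s)(1-Qt),\qquad v=(3-4s)(1-Qt)-2.$$
Therefore
$$v''=\frac{3Q}{4s^{3/2}(1-s)^{5/2}}\ge0.$$
Let $\theta_0:=\operatorname{arccot}Q\le\pi/2$, so that $\tau=\sin^2\theta_0$. For $s=\sin^2\theta$ with $0<\theta<\theta_0$,
$$v=\frac{\cos3\theta-Q\sin3\theta}{\cos\theta}=\frac{\sin(\theta_0-3\theta)}{\sin\theta_0\cos\theta}.$$
This changes sign only at $\theta=\theta_0/3$, which proves (i). Since $t$ increases with $s$ and $Qt<1$, part (ii) follows from
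$$\frac{2sv}{w}=4-\frac1{1-s}-\frac2{(1-s)(1-Qt)}.$$
Finally, $\sigma\le1/4$, so the triple-angle formula gives $\tau=\sigma(3-4\sigma)^2\ge4\sigma$.

Next consider (N). Here $w=(k-Q)\varphi(k)$ and $v=k(k-Q)-2$. As a function of $k>Q$, $v$ is convex and increasing, and it vanishes at $\kappa:=(Q+\sqrt{Q^2+8})/2$. The function $k=\Phi^{-1}(1-s)$ is convex and decreasing for $s<1/2$. This proves (i).

The Mills ratio $M:=(1-\Phi)/\varphi$ satisfies $k/(1+k^2)<M(k)<1/k$ for $k>0$ [4]. Hence $(kM)'=(1+k^2)M-k>0$. Both factors in
$$\frac{sv}{w}=kM(k)\cdot\Big(1-\frac2{k(k-Q)}\Big)$$
are thus positive and increasing for $k>\kappa$, which proves (ii). For (iii),
$$\tau-\sigma=\int_Q^\kappa\varphi\ge(\kappa-Q)\varphi(\kappa)=\frac{2\varphi(\kappa)}\kappa>2\sigma.\qquad\square$$

By Lemma 2(i), $f$ is convex on $[0,f^{-1}(\sigma)]$. Lemma 1 then shows that
$$R_i\text{ is convex on the convex set }\{x:R_i(x)\le\sigma\}.\tag{6}$$
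Lemma 2(i) also implies that $\lambda:=-v'(\sigma)/2$ is positive and that
$$v(s)\ge-2\lambda(s-\sigma)\qquad(0<s<\tau).\tag{7}$$

## 3 The exact convexity threshold

Up to total risk $2\sigma$, at most one row can leave the region (6). The next lemma shows that an exponential transformation compensates for its concavity, however many other rows there are.

**Lemma 3.** *Let $m\ge1$ and $F(r):=\sum_{i\in[m]}f(r_i)$. The set $C:=\{r\in\mathbb R^m_+:F(r)\le2\sigma\}$ is convex, and $e^{\lambda F}$ is convex on $C$.*

*Proof.* Let $V:=\{r>0:F(r)<2\sigma\}$. Fix $r\in V$ and a direction $d$. Put $s_i:=f(r_i)$, $e_i:=f'(r_i)d_i$ and $g:=v/w$. The second derivative of $e^{\lambda F}$ along $d$ is a positive multiple of
$$\sum_ig(s_i)e_i^2+\lambda\Big(\sum_ie_i\Big)^2.\tag{8}$$
We show that (8) is nonnegative. This is clear if all $s_i\le\sigma$. Otherwise, after relabeling, $s_1=\sigma+\delta$ with $0<\delta<\sigma$, and $\sum_{i\ge2}s_i<\sigma-\delta$. By Lemma 2(ii),
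$$\sum_{i\ge2}\frac1{g(s_i)}\le\sum_{i\ge2}\frac{s_i}{(\sigma-\delta)g(\sigma-\delta)}\le\frac1{g(\sigma-\delta)}.$$
By (7) and (5),
$$0<-v(\sigma+\delta)\le2\lambda\delta\le v(\sigma-\delta),\qquad w(\sigma+\delta)-w(\sigma-\delta)=\int_{\sigma-\delta}^{\sigma+\delta}(1+v)\ge2\delta.$$
Consequently
$$-\frac1{g(s_1)}\ge\frac{w(\sigma+\delta)}{2\lambda\delta}\ge\frac1\lambda+\frac{w(\sigma-\delta)}{2\lambda\delta}\ge\frac1\lambda+\sum_{i\ge2}\frac1{g(s_i)}.\tag{9}$$
The Cauchy–Schwarz inequality, applied to $e_1=\sum_ie_i-\sum_{i\ge2}e_i$, gives
$$e_1^2\le\Big(\frac1\lambda+\sum_{i\ge2}\frac1{g(s_i)}\Big)\Big(\lambda\Big(\sum_ie_i\Big)^2+\sum_{i\ge2}g(s_i)e_i^2\Big).$$
Together with (9), this shows that (8) is nonnegative. So $e^{\lambda F}$ is convex on every segment contained in $V$.

The set $V$ is connected, since any two of its points are joined within $V$ to their coordinatewise minimum. Let $W$ be the set of pairs $(r,r')\in V\times V$ with $[r,r']\subseteq V$. It is nonempty and open. For a pair in $W$ we have $F\le\max\{F(r),F(r')\}$ on $[r,r']$. This inequality passes to limits, so $W$ is also closed in $V\times V$. Hence $W=V\times V$, and $V$ is convex. Since $C$ is the closure of $V$, the lemma follows by continuity. □

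The following example supplies our unconditional lower bounds.

**Example 1.** Let $\epsilon>2\sigma$ and $n=I=\nu+1$. Take the rows $\xi_ix_i\le1$, where each scalar $\xi_i$ has mean $-Q$ and variance $1$. By (1), $R(x)=\sum_if(x_i)$ for $x>0$.

Since $\sigma<\epsilon/(\nu+1)\le3\sigma/2<\tau$, the number $p:=f^{-1}(\epsilon/(\nu+1))$ is defined, and $f''(p)<0$. Choose $\delta_0\in(0,p)$ and $\beta>0$ such that $f''\le-\beta$ on $[p-\delta_0,p+\delta_0]$. Then $R$ is concave on the box $B:=[p-\delta_0,p+\delta_0]^{\nu+1}$. □

**Lemma 4.** *In Example 1 there is $c>0$ with the following property. For every $\alpha>0$ there are $N\ge c\alpha^{-\nu/2}$ points $x^1,\dots,x^N\in B$ such that*
$$R(x^j)=\epsilon,\qquad R\big(\tfrac12(x^j+x^l)\big)\ge\epsilon+2\alpha\quad(j\ne l).$$

*Proof.* For $x,x'\in B$, strong concavity gives
$$R\big(\tfrac12(x+x')\big)\ge\tfrac12\big(R(x)+R(x')\big)+\tfrac\beta8\|x-x'\|^2.$$
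We have $R(p,\dots,p)=\epsilon$ and $f'(p)>0$. By the implicit function theorem, $\{x\in B:R(x)=\epsilon\}$ contains a graph over a cube in the first $\nu$ coordinates. Take the points of this graph above a grid of spacing $4\sqrt{\alpha/\beta}$. □

For $L\subseteq[I]$, write $R_L:=\sum_{i\in L}R_i$.

**Theorem 1.** *Consider model (M) or (N).*

*(i) For every instance and every $L\subseteq[I]$, the set $\{x:R_L(x)\le2\sigma\}$ is convex, and $e^{\lambda R_L}$ is convex on it.*

*(ii) For $0<\epsilon<T(0)$, the set $Z_B(\epsilon)$ is convex for every instance if and only if $\epsilon\le2\sigma$.*

*Proof.* (i) We may assume $L\ne\emptyset$. Put $\rho:=(\rho_i)_{i\in L}$. Let $x,x'$ belong to the set and let $t\in[0,1]$. Since $2\sigma<\tau$, Lemma 1 shows that $\rho(x),\rho(x')\in C$ and that
$$\rho(tx+(1-t)x')\le t\rho(x)+(1-t)\rho(x')$$
coordinatewise. As $F$ is increasing in each coordinate, both claims follow from Lemma 3.

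(ii) For $\epsilon\le2\sigma$, the set $Z_B(\epsilon)$ is a sublevel set of the convex function in (i) with $L=[I]$. For $\epsilon>2\sigma$, apply Lemma 4 with $\alpha$ so small that $N\ge2$. □

**Example 2.** In (M) with $\eta=0$ we have $\sigma=1/4$, $v(s)=1-4s$ and $\lambda=2$. In particular, the set $\{x:\sum_ix_i^2/(1+x_i^2)\le1/2\}$ is convex in every dimension. This corrects [16, Example 5], where the planar set is described as nonconvex at $\epsilon=0.5$. □

**Remark 1.** If the right-hand sides may also depend on $x$, no positive threshold exists, even for $\eta=0$. Take the rows $\xi_1x_1\le x_2$ and $\xi_2x_3\le x_4$ with zero means and unit variances, and let $T(k)=\epsilon$. The points $(1,k,0,0)$ and $(0,0,1,k)$ have total risk $\epsilon$, while their midpoint has total risk $2\epsilon$.

## 4 Convex covers above the threshold

We now show that Example 1 has the worst possible exponent. The upper bound treats rows according to their risk.

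- Rows with risk at most $\sigma$ are convex and need no discretization.
- Rows with risk in $(\sigma,3\sigma]$ are linearized on a grid of spacing about $\sqrt\alpha$.
- Rows with larger risk receive a fixed budget from a grid of spacing about $\alpha$.

This scheme alone gives the exponent $(\nu+1)/2$. Theorem 1(i) removes the extra dimension.

**Theorem 2.** *Fix model (M) or (N), $\eta\ge0$, and $\epsilon\in(2\sigma,T(0))$. There are constants $c,c'>0$, depending only on these choices, such that for all $\alpha\in(0,1)$:*

*(i) every instance with $I$ rows has an $\alpha$-cover with at most $c'I^\nu\alpha^{-\nu/2}$ sets;*

*(ii) every $\alpha$-cover of Example 1 has at least $c\alpha^{-\nu/2}$ sets.*

Adding rows with $a_i\equiv0$ and $b^i=1$ extends (ii) to every $I\ge\nu+1$.

*Proof.* A convex subset of $Z_B(\epsilon+\alpha)$ contains at most one of the points in Lemma 4. This proves (ii).

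For (i), let $r_-:=f^{-1}(\sigma)$ and $r_+:=f^{-1}(3\sigma)$. The latter exists by Lemma 2(iii). Let $\Lambda$ bound $f'$ and $|f''|$ on $[r_-,r_++1]$. Take $\delta\in(0,1]$ with $\epsilon+\delta^2<T(0)$. We assign a convex set $P$ to each $\bar x\in Z_B(\epsilon)$ and then count the sets that arise.

*Step 1: partition of the rows.* Let
$$H:=\{i:R_i(\bar x)>3\sigma\},\qquad J_0:=\{i:\sigma<R_i(\bar x)\le3\sigma\}.$$
Then $(3|H|+|J_0|)\sigma<\epsilon\le(\nu+2)\sigma$, so $3|H|+|J_0|\le\nu+1$. Hence one of two cases occurs.

- Case A: $2|H|+|J_0|\le\nu$. Put $J:=J_0$.
- Case B: $H=\emptyset$ and $|J_0|=\nu+1$. Obtain $J$ by deleting one index from $J_0$.

In both cases
$$2|H|+|J|\le\nu.\tag{10}$$
Let $L:=[I]\setminus(H\cup J)$. Define $X:=\{x:R_i(x)\le\sigma\ \forall i\in L\}$ in Case A, and $X:=\{x:R_L(x)\le2\sigma\}$ in Case B. Then $\bar x\in X$. In Case B this holds because $R_L(\bar x)\le\epsilon-\nu\sigma\le2\sigma$.

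*Step 2: the set $P$.* For $i\in H$, round $R_i(\bar x)$ up to a multiple $s_i$ of $\delta^2$, so that $s_i<T(0)$. For $i\in J$, choose $p_i\in r_-+\delta\mathbb Z_+$ with $p_i\le\rho_i(\bar x)\le p_i+\delta$. Put
$$u:=\epsilon-\sum_{i\in H}s_i-\sum_{i\in J}f(p_i),\qquad \ell(x):=\sum_{i\in J}f'(p_i)\,[\rho_i(x)-p_i]_+,$$
and
$$G(x):=\begin{cases}R_L(x)-u&\text{in Case A},\\ \big(e^{\lambda(R_L(x)-u)}-1\big)/\lambda&\text{in Case B}.\end{cases}$$
For a constant $K$ chosen in Step 3, define
$$P:=\big\{x\in X:\ R_i(x)\le s_i\ \forall i\in H,\quad\rho_i(x)\le p_i+\delta\ \forall i\in J,\quad G(x)+\ell(x)\le K\delta^2\big\}.$$
The set $X$ is convex and $G$ is convex on it, by (6) in Case A and by Theorem 1(i) in Case B. By (2) and Lemma 1, $P$ is therefore convex.

*Step 3: $P$ contains $\bar x$.* Taylor's theorem gives
$$|f(r)-f(p_i)-f'(p_i)(r-p_i)|\le\Lambda\delta^2\qquad(p_i\le r\le p_i+\delta).\tag{11}$$
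Since $R(\bar x)\le\epsilon$,
$$R_L(\bar x)-u\le\sum_{i\in H}\big(s_i-R_i(\bar x)\big)-\sum_{i\in J}\big(R_i(\bar x)-f(p_i)\big)\le y,$$
where $y:=\nu(1+\Lambda)\delta^2-\ell(\bar x)$. As $0\le\ell(\bar x)\le\nu\Lambda\delta$, we have $|y|\le\nu(1+2\Lambda)\delta$. In both cases, therefore,
$$G(\bar x)\le\frac{e^{\lambda y}-1}\lambda\le y+K_0\delta^2,$$
with $K_0$ depending only on $\lambda,\nu,\Lambda$. Setting $K:=K_0+\nu(1+\Lambda)$ gives $\bar x\in P$.

*Step 4: the risk on $P$.* Let $x\in P$. For $i\in J$ we have $R_i(x)\le f(\max\{\rho_i(x),p_i\})$, and (11) applies to the right-hand side. Also $R_L(x)\le u+G(x)$ in both cases. Hence
$$R(x)\le\sum_{i\in H}s_i+\sum_{i\in J}f(p_i)+\ell(x)+\nu\Lambda\delta^2+u+G(x)\le\epsilon+(K+\nu\Lambda)\delta^2.$$
Take $\delta$ to be a sufficiently small constant multiple of $\sqrt\alpha$. Then $P\subseteq Z_B(\epsilon+\alpha)$.

*Step 5: counting.* The set $P$ is determined by the case, the pair $(H,J)$, and the numbers $s_i$ and $p_i$. By (10) there are at most $(2I+1)^\nu$ pairs. For each pair, (10) bounds the number of choices of the $s_i$ and $p_i$ by $O(\delta^{-2|H|-|J|})=O(\delta^{-\nu})$. □

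**Example 3.** In (M) with zero means, one convex set suffices for $\epsilon\le1/2$. For each fixed $I\ge3$, the worst-case size of a smallest $\alpha$-cover is $\Theta(\alpha^{-1/2})$ for $1/2<\epsilon\le3/4$, and $\Theta(\alpha^{-1})$ for $3/4<\epsilon<1$. □

An *$\alpha$-formulation with $d$ integer variables* is a convex set $E\subseteq\mathbb R^n\times\mathbb R^{d'}\times\mathbb R^d$ such that
$$Z_B(\epsilon)\subseteq\{x:(x,y,h)\in E\text{ for some }y\in\mathbb R^{d'},\ h\in\mathbb Z^d\}\subseteq Z_B(\epsilon+\alpha).$$

**Corollary 1.** *Under the assumptions of Theorem 2, every instance has an $\alpha$-formulation with at most $\frac\nu2\log_2(1/\alpha)+\nu\log_2I+O(1)$ integer variables. Example 1 needs at least $\frac\nu2\log_2(1/\alpha)-O(1)$. In particular, Example 1 has no exact mixed-integer convex formulation.*

*Proof.* Label the sets $P_j$ of a cover of size $N$ by distinct vectors $h^j\in\{0,1\}^d$, where $d=\lceil\log_2N\rceil$. Let $E$ be the convex hull of the sets $P_j\times\{h^j\}$. Every integer point of $[0,1]^d$ is a vertex, so the nonempty integer slices of $E$ are exactly the nonempty sets $P_j$.

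For the lower bound, lift the $N$ points of Lemma 4 to points of $E$ with integral $h$. If $N>2^d$, two of these vectors $h$ agree modulo $2$. The midpoint of the two lifts then lies in $E$ and has integral $h$. Its risk is at least $\epsilon+2\alpha$, a contradiction. □

## 5 Computational complexity

Let $S$ be a convex set of deterministic constraints. We consider the following problem.

> **$\alpha$-Feasibility.** Return a point of $S\cap Z_B(\epsilon+\alpha)$, or correctly report that $S\cap Z_B(\epsilon)$ is empty.

A linear objective can be handled by adding a bound on it to $S$ and bisecting.

### 5.1 Deterministic constraints given by an oracle

As in [16, Theorems 7 and 11], suppose that $S$ is accessed through a separation oracle. Given a point, the oracle either confirms membership or returns a closed halfspace that contains $S$ and excludes the point. We assume that $S$ is closed, lies in a given ball of radius $d_1$, and contains some ball of given radius $d_0>0$. In this subsection we count only oracle calls.

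**Theorem 3.** *Fix model (M) or (N), $\eta\ge0$, and $\epsilon\in(0,T(0))$, and let $\alpha\to0$.*

*(i) For every fixed instance with all $b^i>0$ and fixed $d_0,d_1$, $\alpha$-Feasibility can be solved with $O(\alpha^{-\nu/2}\log(1/\alpha))$ oracle calls.*

*(ii) Let $\epsilon>2\sigma$. For Example 1 and suitable fixed $d_0,d_1$, every algorithm that is correct with probability at least $2/3$ needs $\Omega(\alpha^{-\nu/2})$ calls in the worst case.*

*Proof.* (i) We first show that $R$ is Lipschitz. For $k=(b-q^\top z)/\|z\|$ with $b>0$, we have
$$\nabla_zk=-\frac{q+kz/\|z\|}{\|z\|},\qquad \frac b{\|z\|}\le|k|+Q.$$
Hence
$$\|\nabla_zT(k)\|\le\frac1b\,\sup_{k\in\mathbb R}|T'(k)|(|k|+Q)^2<\infty.\tag{12}$$
The row risk is also continuous at $z=0$, so it is Lipschitz.

Take an $(\alpha/2)$-cover of size $O(\alpha^{-\nu/2})$ from Theorem 1 or 2. For some $\delta=\Theta(\alpha)$, the closed $\delta$-neighborhood $P'$ of each member $P$ lies in $Z_B(\epsilon+\alpha)$. If $S\cap P$ contains a point, contract $S$ toward that point by the factor $\delta/(2d_1)$. This shows that $S\cap P'$ contains a ball of radius $\delta d_0/(2d_1)$. So, after $O(\log(1/\alpha))$ oracle calls, the ellipsoid method either finds a point of $S\cap P'$ or certifies that $S\cap P=\emptyset$. Apply it to each member of the cover.

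(ii) With the points of Lemma 4, define
$$S_0:=\{x\in B:R(x)\ge\epsilon+2\alpha\},\qquad S_j:=\operatorname{conv}(S_0\cup\{x^j\})\quad(j\in[N]).$$
These are compact convex subsets of $B$, because $R$ is concave on $B$. For small $\alpha$ they all contain the cube $[p+\delta_0/2,p+\delta_0]^{\nu+1}$. The report "empty" is the only correct output for $S_0$, and it is incorrect for every $S_j$ with $j\ge1$.

Fix an oracle for $S_0$. Let the oracle for $S_j$ repeat its answer whenever that answer is valid for $S_j$. A confirmation of membership is always valid, and a halfspace is valid if it contains $x^j$. A halfspace containing $S_0$ excludes at most one point $x^j$, since the midpoint of any two lies in $S_0$. Thus each answer for $S_0$ is repeated for all but at most one $j$.

Suppose an algorithm makes at most $m$ calls, and choose $j\in[N]$ uniformly at random. With the same random bits, its runs on $S_0$ and $S_j$ differ with probability at most $m/N$. It therefore errs on $S_j$ with probability at least $2/3-m/N$. This forces $m\ge N/3$. □

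### 5.2 Polyhedral deterministic constraints

We now fix the model, $\eta$, and a rational $\epsilon$. The input consists of an instance with rational data, a polytope $S$ given by rational inequalities, and a rational $\alpha\in(0,1)$, all written in binary.

We use the following form of the ellipsoid method [5, Theorem 4.3.13], applied in the affine hull of the polytope. If a convex function on $\mathbb R^n$ can be evaluated to any prescribed accuracy in polynomial time, then it can be minimized over a rational polytope, within $\theta$, in time polynomial in the input size and $\log(1/\theta)$.

**Theorem 4.** *In models (M) and (N), if $0<\epsilon\le2\sigma$, then $\alpha$-Feasibility over polytopes is solvable in polynomial time.*

*Proof.* By the proof of Lemma 1, a row with $b^i<0$ makes $Z_B(\epsilon)$ empty. A row with $b^i=0$ forces $a_i(x)=0$, so we add this equation to $S$ and delete the row. Assume now that all $b^i>0$ and $S\neq\emptyset$.

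Regard the total risk as a function $\tilde R$ of $y=(a_i(x))_{i\in[I]}$. By Theorem 1, $U:=\{y:\tilde R(y)\le\epsilon\}$ is convex. We have $\tilde R(0)=0$, and by (12) $\tilde R$ has a Lipschitz constant $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input size. On $U$ we also have $\|z_i\|\le b^i\rho_i\le b^if^{-1}(\epsilon)$. So $U$ lies between balls about the origin of radii $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

We claim that the gauge $\gamma(y):=\inf\{t>0:y\in tU\}$ can be evaluated to any prescribed accuracy in polynomial time. This is true of $\tilde R$ by (1). For $y\ne0$, the function $t\mapsto\tilde R(ty)$ is nondecreasing on $t>0$.

Since $w>0$, and $w'\ge1$ on $(0,\sigma)$, there is $c_0>0$ with $w(s)\ge c_0s$ on $(0,3\sigma]$. Along the ray, $\rho_i=t\zeta_i/(b^i-t\chi_i)$ with $\chi_i\ge0$, so $t\,d\rho_i/dt\ge\rho_i$. Hence
$$t\frac d{dt}\tilde R(ty)\ge c_0\tilde R(ty)\qquad\text{whenever }\tilde R(ty)\le3\sigma.$$
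It follows that $|\tilde R(ty)-\epsilon|\le\theta\le\epsilon/2$ implies $|\log(t\gamma(y))|\le2\theta/(c_0\epsilon)$. Bisection on $t$ with approximate values of $\tilde R$ now proves the claim.

Find $x\in S$ that minimizes the convex function $\gamma(y(x))$ within $\theta$, and evaluate $\gamma(y(x))$ within $\theta$. If the result exceeds $1+2\theta$, then $S\cap Z_B(\epsilon)$ is empty. Otherwise $\gamma(y(x))\le1+3\theta$. For a suitable $\theta=\alpha2^{-\mathrm{poly}}$, the radius and Lipschitz bounds then give $R(x)\le\epsilon+\alpha$. □

**Theorem 5.** *In models (M) and (N), for every fixed $\eta\ge0$ and rational $\epsilon\in(2\sigma,T(0))$, $\alpha$-Feasibility over polytopes is NP-hard. This holds for two fixed rows $\xi_1x_1\le1$ and $\xi_2x_2\le1$ with scalar $\xi_1,\xi_2$.*

*Proof.* *Step 1: the rows.* Regard $\sigma$ and $\tau$ as continuous functions of $Q$. We need $Q'\in[0,Q]$ with
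$$\sigma(Q')<\epsilon/2<\tau(Q').$$
If $\sigma(0)<\epsilon/2$, take $Q'=0$. Otherwise $\sigma(Q)<\epsilon/2\le\sigma(0)$, so $\sigma$ takes a value in $(\epsilon/6,\epsilon/2)$ on $[0,Q]$, and Lemma 2(iii) applies. The inequalities are strict, so $Q'$ can be taken rational.

Give $\xi_1,\xi_2$ mean $-Q'$ and variance $1$, and define $f$ using $Q'$. Then $R(x)=f(x_1)+f(x_2)$ for $x_1,x_2>0$. Put
$$p:=f^{-1}(\epsilon/2),\qquad\beta:=-f''(p)>0,\qquad\omega:=\frac\beta{2f'(p)}.$$
For small $\delta>0$, let $\hat p,\hat\omega$ be dyadic rationals within $\delta^3$ of $p,\omega$. They can be computed by bisection in time polynomial in $\log(1/\delta)$. If $|X|,|W|\le1$ and
$$x_1=\hat p+\delta X+\hat\omega\delta^2W,\qquad x_2=\hat p-\delta X+\hat\omega\delta^2W,\tag{13}$$
then Taylor's theorem gives
$$\big|R(x)-\epsilon-\beta\delta^2(W-X^2)\big|\le K\delta^3,\tag{14}$$
where $K$ depends only on the model, $Q'$ and $\epsilon$.

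*Step 2: the polytope.* Take a 3-CNF formula with $m$ variables. Introduce $y_j\in[0,1]$ for $j\in[m]$, and $y_{jl}\in[0,1]$ for $j<l$. Impose $y_{jl}\ge y_j+y_l-1$. For each clause, require the values of its literals ($y_j$ or $1-y_j$) to sum to at least $1$. Put
$$X:=\sum_j4^{-j}y_j,\qquad Y:=\sum_j16^{-j}y_j+2\sum_{j<l}4^{-j-l}y_{jl}.$$
Both lie in $[0,1]$. A satisfying assignment, with $y_{jl}=y_jy_l$, gives a feasible point with $Y=X^2$.

At every feasible point,
$$y_jy_l-y_{jl}\le\min\{y_jy_l,(1-y_j)(1-y_l)\}\le y_j(1-y_j).$$
For the last inequality, use the first term of the minimum if $y_j+y_l\le1$ and the second otherwise. Since $2\sum_{l>j}4^{-j-l}\le\frac23\,16^{-j}$, we obtain
$$Y-X^2=\sum_j16^{-j}y_j(1-y_j)-2\sum_{j<l}4^{-j-l}(y_jy_l-y_{jl})\ge\frac13\sum_j16^{-j}y_j(1-y_j).$$
If the formula is unsatisfiable, every feasible point has some $y_j\in[1/3,2/3]$, since otherwise rounding would satisfy all clauses. In that case
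$$Y-X^2\ge\tfrac2{27}\,16^{-m}>\Delta:=16^{-m-1}.$$

*Step 3: the reduction.* Let $W:=Y-\Delta/2$, $\delta:=c_1\Delta$ and $\alpha:=\delta^3$. Here $c_1>0$ is a dyadic constant, small enough that (14) holds and $\beta/(2c_1)>K+1$. Then $\beta\delta^2\Delta/2>(K+1)\delta^3$. Let $S$ be the polytope defined by (13) and the constraints of Step 2. Both $S$ and $\alpha$ can be written down in polynomial time.

If the formula is satisfiable, then $S$ has a point with $W-X^2=-\Delta/2$, and (14) gives $R<\epsilon$ there. If it is unsatisfiable, then $W-X^2\ge\Delta/2$ throughout $S$, and (14) gives $R>\epsilon+\alpha$ throughout $S$. Any solution of $\alpha$-Feasibility therefore decides satisfiability. □

**Remark 2.** The long coefficients in (13) are dyadic. They can be replaced by polynomially many auxiliary variables and equations expressing doubling, halving and addition. Deciding whether $S\cap Z_B(\epsilon)\ne\emptyset$ is thus strongly NP-hard, as in [16, Theorem 4], but with two rows and constant right-hand sides.

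## 6 Conclusion

For uncertain coefficients and constant right-hand sides, the convexity conditions of [16] extend to $2\sigma$ and no further. Unless P = NP, the same level is the limit of algorithms that are polynomial in the input size and $\log(1/\alpha)$. For $2\sigma<\epsilon<T(0)$, the optimal worst-case exponent of $1/\alpha$ in a convex cover is $(\lceil\epsilon/\sigma\rceil-2)/2$.

Two questions remain. We have not shown that the factor $I^\nu$ in Theorem 2 is necessary. We also do not know whether the exponent $\nu/2$, which is optimal for oracle calls, is optimal for running time over explicitly given polytopes.
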